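# SUPERPOSITIONS OF MONOTONE MAPPINGS WITH BOUNDED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of a strongly monotone Lipschitz map is the quotient of its two moduli. We ask which monotone maps of $\mathbb R^n$ can be obtained from affine monotone maps and from nonlinear ones of fewer than $n$ variables, by sums, convolutions (parallel sums), linear substitutions and limits. Any number of terms and of auxiliary variables is allowed. If the condition numbers of the nonlinear terms are unrestricted, maps of one variable yield every monotone map. It is shown that if they have a common bound, however large, then for every $n\ge2$ maps of $n-1$ variables do not suffice. For each $\theta>0$ they miss the gradients of most convex functions with Hessian between $I$ and $(1+\theta)I$. The resolvent of a strongly monotone Lipschitz map can nevertheless be approximated within $\varepsilon$ on the unit cube, using terms of one variable whose condition numbers are at most a power of $\log(1/\varepsilon)$. For $n\ge3$ a positive power is necessary in the worst case. The proofs rest on a converse of Tellegen's theorem.

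**Key words.** Monotone maps, convolution, superposition, nonlinear networks, Tellegen's theorem, quantitative differentiability.

**Classifications.** AMS 47H05, 26B40, 49J53, 94C05.

## 1. Introduction

This paper studies the extent to which monotone maps of many variables can be assembled from monotone maps of few. Let $S,T:\mathbb R^n\to2^{\mathbb R^n}$. Besides their sum, we have their convolution

$$S\,\square\,T=(S^{-1}+T^{-1})^{-1}.$$

Following Luque (1986), $\lambda S$ and $\mu S$ denote the moduli of Lipschitz continuity and of strong monotonicity of $S$. For $1\le\kappa<\infty$, put

$$F(d,\kappa)=\{T:\mathbb R^k\to\mathbb R^k\mid k\le d,\ \mu T>0,\ \lambda T\le\kappa\,\mu T\}.$$

For a family $F$ of maps, let $[F]$ consist of everything obtainable from $F$ and the affine monotone maps by sums, convolutions, inverses, positive multiples, linear substitutions and limits. Intermediate maps may act on spaces of any finite dimension.

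The union over $\kappa$ of the families $F(1,\kappa)$ generates all monotone maps. Our main result (theorem 5.3) is that for $n\ge2$ and $\theta>0$,

$$F(n,1+\theta)\not\subseteq\bigcup_{\kappa<\infty}[F(n-1,\kappa)].$$

Thus every dimension brings maps, as close to the identity as we wish, that no uniformly conditioned family of lower dimension generates. These maps can be taken to be gradients, which gives a corresponding statement about value functions of convex programs (corollary 5.4).

The paper is arranged as follows. Section 2 shows that $[F]$ consists exactly of the maps that satisfy certain bilinear inequalities inherited from $F$. Section 3 collects notation and a classical estimate on affine approximation. In section 4 we construct bilinear inequalities that hold on $F(d,\kappa)$ and detect the dimension $d$. They force resolvents to satisfy a square function estimate in $L^p$ whenever $d(1/2-1/p)<1$. This is the range of exponents proper to dimension $d$, although the resolvent has $n$ variables. Section 5 deduces the main result. Section 6 shows that accuracy $\varepsilon$ for a strongly monotone Lipschitz map costs a condition number at most polylogarithmic in $1/\varepsilon$, and that for $n\ge3$ growth of this type cannot be avoided.

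The convolution goes back to Anderson and Duffin (1969) for matrices, and to Passty (1986) and Luque (1986) for nonlinear maps. Luque (th. 4.9) bounded the moduli of $S\,\square\,T$ by those of $S$ and $T$. Networks of monotone elements were studied by Minty (1960), and more recently by Chaffey and Sepulchre (2021). Scellier and Mishra (2023) proved a universal approximation theorem for circuits with diodes and amplifiers. Furuya, Korolev and Yaguchi (2026) study the approximation of maximal monotone maps in the sense of graphs. We know of no earlier obstruction, for uniformly conditioned elements, that is independent of the size of the network.

The contrast between the two cases above resembles that between the theorems of Kolmogorov (1957) and Vitushkin (1954) on Hilbert's thirteenth problem. Vitushkin's theorem concerns exact finite superpositions of smooth functions. Here we admit limits of expressions of unbounded length, and the argument is different.

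Several ingredients are borrowed. The conservation of bilinear inequalities is the principle of Tellegen (1952). Our proof of its converse follows the pattern of Agler's (1990) realization theorem: a separation argument, followed by the extension of a linear map. Quadratic forms on which contractions operate originate with Beurling and Deny (1958). The square function is that of Dorronsoro (1985) and Jones (1990). That it can diverge for Lipschitz functions when $p$ is large is due to Jones and Fang (see Fang 1990). We prove the versions for gradients that we need.

## 2. Networks of maps

All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$. The resolvent of $S$ is $J_S=(I+S)^{-1}$. By Minty's theorem, a monotone $S$ is maximal iff $J_S$ is everywhere defined, and $J_S$ is then nonexpansive (Rockafellar and Wets 1998, ch. 12). We say that maps $S_k$ *approach* $S$ iff every point of $\operatorname{gph}S$ is the limit of a sequence $z_k\in\operatorname{gph}S_k$. If all these maps are maximal monotone, it follows that $J_{S_k}\to J_S$ uniformly on bounded sets.

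In this section $F$ is any set of maximal monotone maps, each acting on its own space.

**Definition 2.1.** $[F]$ is the smallest set of maps $\mathbb R^n\to2^{\mathbb R^n}$, $n=1,2,\dots$, with the following properties.

(1) It contains $F$, and every monotone map whose graph is an affine subspace.

(2) With $S$ and $T$ it contains $S+T$, $S\,\square\,T$, $S^{-1}$, $cS$ for $c>0$, and $L^*SL$ for linear $L$, whenever the dimensions match.

(3) It contains every map approached by a sequence of its members.

**Definition 2.2.** On $\mathbb R^N$, $N\ge n$, let

$$M=W+\sum_kc_kL_k^*T_kL_k,$$

where $W$ is affine and strongly monotone, $c_k>0$, $T_k\in F$, and the $L_k$ are projections onto disjoint groups of coordinates. Let $P$ be the projection onto the first $n$ coordinates. Then $T=(PM^{-1}P^*)^{-1}$ is a *network* over $F$.

Thus $y\in Tx$ iff $(y,0)\in M(x,s)$ for some $s$. Clearly $T$ is monotone and belongs to $[F]$. As $M$ is maximal and strongly monotone, the map

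$$\zeta(a)=(M+P^*P)^{-1}P^*a\tag{2.1}$$

is everywhere defined and Lipschitz, and $J_T=P\zeta$. Hence $T$ is maximal.

**Definition 2.3.** A *form* is a positive semidefinite symmetric bilinear form $E$, on a space of real functions containing the constants, such that $E(1,1)=0$. It is *finite* iff that space consists of all functions on some set $\{1,\dots,m\}$. For vector valued functions, $E(u,v)$ is the sum over the components, and $E(u)=E(u,u)$. If $E$ is finite, a map $S$ is *$E$-monotone* iff $E(x,y)\ge0$ whenever $y_i\in Sx_i$ for $i=1,\dots,m$.

Note that $E(Lu,v)=E(u,L^*v)$ for linear $L$. Every finite form can be written

$$E(x,y)=\sum_{i\ne j}w_{ij}q_{ij},\qquad q_{ij}=\langle x_i-x_j,y_i-y_j\rangle,\tag{2.2}$$

with $w_{ij}=w_{ji}$. Some of the weights may be negative. We call $q$ the matrix of the tuple $(x_i,y_i)$.

**Theorem 2.4.** For $S:\mathbb R^n\to2^{\mathbb R^n}$, statements (1)-(3) are equivalent.

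(1) $S\in[F]$.

(2) $S$ is $E$-monotone for every finite form $E$ for which all members of $F$ are $E$-monotone.

(3) $S$ is approached by a sequence of networks over $F$.

*Proof.* (1) implies (2). Write $E=\sum\ell_k\otimes\ell_k$, where the linear functionals $\ell_k$ vanish on constants. If the points $(x_i,y_i)$ lie in a monotone affine subspace, then $(\ell_k(x),\ell_k(y))$ lies in its direction space. Hence $E(x,y)\ge0$. Bilinearity, symmetry and continuity of $E$ show that all operations of definition 2.1 preserve $E$-monotonicity.

(2) implies (3). Take $m\ge2$ points $(x_i,y_i)\in\operatorname{gph}S$, with matrix $q$. In the space of symmetric matrices with zero diagonal, let $\Gamma$ be the convex cone generated by the matrices of $m$-tuples from members of $F$ and from the identity of $\mathbb R$. By (2.2), the linear functionals that are nonnegative on $\Gamma$ are the forms appearing in (2). Hence $q\in\operatorname{cl}\Gamma$.

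Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. At the matrix $(|e_i-e_j|^2)$, such a functional equals the trace of its form, which is positive unless the form is zero. So this matrix is interior to $\Gamma$, and for every $\delta>0$,

$$(q_{ij}+\delta^2|e_i-e_j|^2)\in\Gamma.$$

The left side is therefore the matrix of a tuple $(u_i,v_i)\in\operatorname{gph}R$, where $R$ is a Cartesian product of positive multiples of members of $F$ and of the identity. Put

$$\zeta_i=(x_i,\delta e_i,u_i),\qquad\omega_i=(y_i,\delta e_i,-v_i).$$

Then $\langle\zeta_i-\zeta_j,\omega_i-\omega_j\rangle=0$, and the $\zeta_i$ are affinely independent. Let $\Pi$ be the orthogonal projection onto the span of their differences. Let the linear map $G$ send $\zeta_i-\zeta_1$ to $\omega_i-\omega_1$ and vanish on $\ker\Pi$. By polarization $\Pi G$ is skew, hence so is $G-G^*+G^*\Pi$, which agrees with $G$ on the range of $\Pi$. We obtain an affine map $K$ with skew linear part and $K\zeta_i=\omega_i$.

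For $\zeta=(x,s,u)$ and $t>0$, set

$$M_0\zeta=K\zeta+(0,0,Ru),\qquad M\zeta=M_0\zeta+(0,s,0)+t\zeta.$$

The map $M_0$ is monotone, and $(y_i,\delta e_i,0)\in M_0\zeta_i$. Let $T$ be the network defined by $M$, and let $\zeta=(x,s,u)$ be the point (2.1) for $a=x_i+y_i$. Then $(a-x,-s,0)-t\zeta\in M_0\zeta$, and monotonicity gives

$$0\le-|x-x_i|^2-\langle s-\delta e_i,s+\delta e_i\rangle-t\langle\zeta-\zeta_i,\zeta\rangle\le-|x-x_i|^2+\delta^2+t|\zeta_i|^2/4.$$

Choosing first $\delta$ and then $t$ small, the point $(x,a-x)\in\operatorname{gph}T$ is as close to $(x_i,y_i)$ as desired, for all $i$ at once. Apply this to the initial segments of a dense sequence in $\operatorname{gph}S$.

That (3) implies (1) is immediate. QED

**Corollary 2.5.** $[F]$ contains all monotone maps iff there is no constant $C$ such that $q_{12}\le C(q_{13}+q_{23})$ for every triple in the graph of every member of $F$. In particular, $[\bigcup_\kappa F(1,\kappa)]$ contains all monotone maps.

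*Proof.* If $C$ exists we may take $C\ge2$. Then $C(q_{13}+q_{23})-q_{12}$ is a finite form. It is negative on the monotone triple $(1,0),(0,-1),(0,0)$.

Suppose that no $C$ exists, and let all members of $F$ be $E$-monotone. Place the first two points of a triple at the indices $i,j$, and the third at all other indices. Divide (2.2) by $q_{12}$ and let $(q_{13}+q_{23})/q_{12}\to0$. This gives $w_{ij}\ge0$, so every monotone map is $E$-monotone.

For the last assertion use the triples $(1,\tau),(-\tau,-1),(0,0)$ with $\tau\downarrow0$. QED

## 3. Affine approximation

Let $U=[0,1]^n$. Functions on $U$ will be Lipschitz and vector valued, and matrices carry the Hilbert-Schmidt norm. Put $D(u)=\|\nabla u\|_{L^2(U)}$.

The letter $Q$ denotes a dyadic subcube of $U$. Its side is $r_Q=2^{-j}$, where $j\ge0$ is its generation, and its volume is $|Q|$. Let $A_Qu$ be the best affine approximation to $u$ in $L^2(Q)$. Let $A_ju$ equal $A_Qu$ on each cube of generation $j$, the cubes being taken half open. Then $A_ju\to u$ uniformly.

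The *central ball* of $Q$ is the closed ball of radius $r_Q/4$ about its center. For $2\le p\le\infty$, let $\|\cdot\|_{p,Q}$ be the $L^p$ norm for normalized Lebesgue measure on that ball. Define

$$\beta_p(u,Q)=r_Q^{-1}\|u-A_Qu\|_{p,Q},\qquad\Sigma_p(u)=\Big(\sum_Q|Q|\,\beta_p(u,Q)^2\Big)^{1/2}.$$

On a cube or a ball, the supremum of the norm of an affine map is at most a constant times its quadratic mean. The constant depends only on the dimension of the domain. In particular

$$\beta_p(u,Q)\le Cr_Q^{-1}\sup|u|.\tag{3.1}$$

Thus $\Sigma_p$ is a seminorm with values in $[0,\infty]$, it vanishes on affine maps, and it is lower semicontinuous for uniform convergence.

The following is a dyadic form of the quadratic case of Dorronsoro's (1985) estimate.

**Lemma 3.1.** $\sum_{j\ge0}4^j\|u-A_ju\|_2^2\le C(n)\,D(u)^2$.

*Proof.* We may assume $u$ real. Let $c_\xi$, $\xi\in\{0,1,\dots\}^n$, be its coefficients in the orthonormal cosine basis of $U$, so that $D(u)^2=\pi^2\sum|\xi|^2c_\xi^2$. Let $u_j$ be the part of the series with $|\xi|\le2^j$. Two applications of Poincaré's inequality on each cube give $\|u_j-A_ju_j\|_2\le C4^{-j}\|\nabla^2u_j\|_2$. Since $I-A_j$ is an orthogonal projection,

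$$4^j\|u-A_ju\|_2^2\le C\sum_\xi c_\xi^2\min\{4^j,4^{-j}|\xi|^4\}.$$

The sum of these minima over $j$ is at most $C|\xi|^2$. QED

## 4. Networks with bounded condition number

Throughout this section

$$1\le d<n,\qquad2\le p\le\infty,\qquad\gamma:=d\Big(\frac12-\frac1p\Big)<1,\tag{4.1}$$

and constants depend only on $n,d,p$. For $d=1$ the value $p=\infty$ is allowed.

The first lemma says that a nonexpansive map of $d$ variables almost commutes with affine approximation. The reason is that the commutator is affine along planes of codimension $d$.

**Lemma 4.1.** There is a constant $C_0>0$ with the following property. Let $k\le d$, let $u:U\to\mathbb R^k$ be Lipschitz, and let $\Phi:\mathbb R^k\to\mathbb R^l$ be nonexpansive. Put $h_Q=\Phi\circ A_Qu-A_Q(\Phi\circ u)$. Then

$$\sum_Q|Q|\,r_Q^{-2}\,\|h_Q\|_{p,Q}^2\le C_0^2\,D(u)^2.$$

*Proof.* Let $v=\Phi\circ u$, so that $D(v)\le D(u)$, and let

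$$f_j=|A_{j+1}u-A_ju|+|A_{j+1}v-A_jv|.$$

The ranges of the projections $A_j$ increase with $j$. Hence $\|A_{j+1}u-A_ju\|_2\le\|u-A_ju\|_2$, and likewise for $v$. By lemma 3.1,

$$\sum_j4^j\|f_j\|_2^2\le CD(u)^2.\tag{4.2}$$

Fix $Q$ of generation $i$, with side $r$. On $Q$,

$$|h_Q|\le|A_Qu-u|+|v-A_Qv|\le\sum_{j\ge i}f_j.\tag{4.3}$$

The linear part of $A_Qu$ has rank at most $d$. Choose orthonormal coordinates $(s,t)\in\mathbb R^d\times\mathbb R^{n-d}$, with origin at the center of $Q$, in which $A_Qu$ does not depend on $t$. Put

$$g_j(s)=\Big(\int_{\{t\mid(s,t)\in Q\}}f_j(s,t)^2\,dt\Big)^{1/2},\qquad j\ge i.$$

Then $\|g_j\|_2=\|f_j\|_{L^2(Q)}$.

On a cube $R\subseteq Q$ of generation $j+1$, $f_j$ is the sum of the norms of two affine maps. Hence $\sup_Rf_j^2\le C2^{jn}\int_Rf_j^2$. A plane $s=\text{const}$ meets $R$ in a set of $(n-d)$-dimensional measure at most $C2^{-j(n-d)}$. Summing over $R$ gives $\|g_j\|_\infty\le C2^{jd/2}\|f_j\|_{L^2(Q)}$. Therefore

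$$\|g_j\|_p\le\|g_j\|_2^{2/p}\|g_j\|_\infty^{1-2/p}\le C2^{j\gamma}\|f_j\|_{L^2(Q)}.\tag{4.4}$$

The set $|s|\le r/4$, $|t|\le r/4$ contains the central ball and lies in $Q$. For fixed $s$, the map $h_Q(s,\cdot)$ is affine. So on this set, by (4.3) and Minkowski's inequality,

$$|h_Q(s,t)|\le Cr^{-(n-d)/2}\Big(\int_{|t'|\le r/4}|h_Q(s,t')|^2dt'\Big)^{1/2}\le Cr^{-(n-d)/2}\sum_{j\ge i}g_j(s).$$

It follows that $\|h_Q\|_{p,Q}\le Cr^{-(n-d)/2-d/p}\sum_{j\ge i}\|g_j\|_p$. The exponent of $r$ is $\gamma-n/2$. With (4.4) we get

$$|Q|^{1/2}r^{-1}\|h_Q\|_{p,Q}\le C\sum_{j\ge i}2^{-(1-\gamma)(j-i)}\,2^j\|f_j\|_{L^2(Q)}.$$

Since $\gamma<1$, the Cauchy-Schwarz inequality bounds the square of the right side by

$$C\sum_{j\ge i}2^{-(1-\gamma)(j-i)}\,4^j\|f_j\|_{L^2(Q)}^2.$$

Sum over the cubes of generation $i$, then over $i$, and use (4.2). QED

**Theorem 4.2.** Assume (4.1). Every maximal monotone $S\in[F(d,\kappa)]$ on $\mathbb R^n$ satisfies

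$$\Sigma_p(J_S)\le C_0\sqrt n\,\kappa.$$

*Proof.* By theorem 2.4 and the lower semicontinuity of $\Sigma_p$, we may assume that $S$ is a network over $F(d,\kappa)$.

Fix a finite set $\mathcal Q$ of dyadic cubes. For each $Q\in\mathcal Q$ choose a finite positive measure $\nu_Q$ on its central ball such that

$$\int|g|^2d\nu_Q\le\|g\|_{p,Q}^2$$

for all continuous $g$, with equality for $g_0=J_S-A_QJ_S$. For $p<\infty$ take a suitable multiple of $|g_0|^{p-2}dx$ and use Hölder's inequality. For $p=\infty$ take a unit mass at a maximum point of $|g_0|$. If $g_0$ vanishes on the ball, take $\nu_Q=0$. Define

$$B(u)^2=\sum_{Q\in\mathcal Q}|Q|\,r_Q^{-2}\int|u-A_Qu|^2d\nu_Q,\qquad E(u)=D(u)^2+\eta^2B(u)^2,$$

where $\eta=1/(C_0\kappa)$. By polarization, $E$ is a form on the Lipschitz functions on $U$.

Let $u$ and $\Phi$ be as in lemma 4.1. Pointwise, $|\Phi\circ u-A_Q(\Phi\circ u)|\le|u-A_Qu|+|h_Q|$. Hence

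$$B(\Phi\circ u)\le B(u)+C_0D(u).\tag{4.5}$$

Together with $D(\Phi\circ u)\le D(u)$, this gives

$$E(\Phi\circ u)^{1/2}\le E(u)^{1/2}+\eta C_0D(u)\le(1+1/\kappa)\,E(u)^{1/2}.\tag{4.6}$$

We claim that

$$E(u,T\circ u)\ge0\quad\text{for all }T\in F(d,\kappa)\text{ and all Lipschitz }u.\tag{4.7}$$

Multiplying $T$ by a positive number, assume $\lambda T=1$, so that $\mu T\ge1/\kappa$. If $(\xi,\xi')$ is a difference of two points of $\operatorname{gph}T$, then $2\langle\xi,\xi'\rangle\ge(|\xi|^2+|\xi'|^2)/\kappa$. Consequently

$$|\xi-\xi'|^2\le\frac{\kappa-1}{\kappa+1}\,|\xi+\xi'|^2\le(1+1/\kappa)^{-2}\,|\xi+\xi'|^2.$$

Thus $\Phi=(1+1/\kappa)(I-T)(I+T)^{-1}$ is nonexpansive. Applying (4.6) to $u+T\circ u$ yields $E(u-T\circ u)\le E(u+T\circ u)$, which is (4.7).

Now let $M$ be the map defining the network $S$, and let $\zeta$ be the Lipschitz map (2.1). Let $a$ denote the identity function of $U$, and $x=P\zeta=J_S$. Then $P^*(a-x)=M\circ\zeta$, so

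$$E(x,a-x)=E(\zeta,W\circ\zeta)+\sum_kc_k\,E(L_k\zeta,T_k\circ L_k\zeta).$$

The first term is nonnegative, since $W$ is the sum of a constant, a skew map, and a map $L^*L$. The others are nonnegative by (4.7). Hence $E(x)\le E(x,a)$, and by the Cauchy-Schwarz inequality $E(x)\le E(a)=n$. By the choice of the measures,

$$\sum_{Q\in\mathcal Q}|Q|\,\beta_p(J_S,Q)^2=B(x)^2\le n/\eta^2.$$

As $\mathcal Q$ was arbitrary, the theorem follows. QED

## 5. Non-representation theorems

We first show that $\Sigma_p$ is unbounded on nonexpansive gradient maps when $p$ is large.

**Lemma 5.1.** Let $n\ge3$ and $\alpha=1/2-1/p-1/n>0$. There is $c>0$ such that, for every sufficiently large power $N$ of $2^n$, some $f\in C^\infty(\mathbb R^n)$ has $|\nabla^2f|\le1$ and

$$\Sigma_p(u)\ge cN^\alpha\quad\text{whenever}\quad\sup_U|u-\nabla f|\le N^{-N}.$$

*Proof.* Write $N=(2\delta)^{-n}$ with $\delta=2^{-l}$ and $\delta\sqrt n\le1/4$. Fix a nonzero $\psi\in C_c^\infty((-1,1)^n)$ with $|\nabla^2\psi|\le1$. If $Q$ has center $z$ and side $r$, call $z+\delta r[-1,1]^n$ its core, and put

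$$\psi_Q(x)=(\delta r)^2\,\psi\big((x-z)/(\delta r)\big).$$

The core lies in the central ball, has volume $|Q|/N$, and is a union of dyadic cubes of side $\delta r$.

Let $\mathcal Q_0=\{U\}$. Let $\mathcal Q_{k+1}$ consist of the cubes of generation $(k+1)l$ that lie in a member of $\mathcal Q_k$ but not in its core. Let $\mathcal Q$ be the union of $\mathcal Q_0,\dots,\mathcal Q_{N-1}$, and $f=\sum_{Q\in\mathcal Q}\psi_Q$. The cores have disjoint interiors. Hence $|\nabla^2f|\le1$, and $f=\psi_Q$ on the core of $Q$.

In $L^p((-1,1)^n)$, the map $\nabla\psi$ is at a positive distance from the affine maps. By scaling, $\beta_p(\nabla f,Q)\ge c_1\delta^{1+n/p}$ for $Q\in\mathcal Q$. By (3.1), replacing $\nabla f$ by $u$ changes these numbers by at most

$$C2^{lN}N^{-N}=C(2N^{1/n-1})^N,$$

which is less than half the lower bound when $N$ is large. Finally,

$$\sum_{Q\in\mathcal Q}|Q|=\sum_{k<N}(1-1/N)^k\ge N/2.$$

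Thus $\Sigma_p(u)^2\ge c_2N\delta^{2+2n/p}=c_3N^{2\alpha}$. QED

**Lemma 5.2.** Let $n=2$. Then $\Sigma_\infty(\nabla f)$ is unbounded over the functions $f\in C^\infty(\mathbb R^2)$ with $|\nabla^2f|\le1$.

*Proof.* Fix $K>0$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With the origin at the center of $U$, consider $\psi(x)=x_1\chi(L^{-1}\log|x|)$ for large $L$. Then $|\nabla\psi(0)|=1$. The Hessian vanishes outside $e^{-2L}\le|x|\le e^{-L}$, and is at most $C/(L|x|)$ there. So $\|\nabla^2\psi\|_2^2\le C/L$. Also

$$\sup_U|A_U\nabla\psi|\le C\|\nabla\psi\|_2\le C\|\nabla^2\psi\|_2.$$

Hence $\beta_\infty(\nabla\psi,U)\ge1/2$ for large $L$. Taking $L$ large and multiplying $\psi$ by a small constant, we arrange that

$$|\nabla^2\psi|\le1/4,\qquad\beta_\infty(\nabla\psi,U)^2\ge2K\rho,\qquad\rho:=\|\nabla^2\psi\|_2^2>0.$$

Let $\psi_Q$ be $r_Q^2$ times the function obtained by transporting $\psi$ from $U$ to $Q$ by translation and dilation.

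Call $f\in C_c^\infty(\operatorname{int}U)$ admissible iff $|\nabla^2f|\le1$ and $\Sigma_\infty(\nabla f)^2\ge K\|\nabla^2f\|_2^2$. The zero function is admissible. Suppose $f$ is admissible and $\|\nabla^2f\|_2^2\le1/8$. Select the cubes of generation $k$ that meet $\{|\nabla^2f|\le1/2\}$. By Chebyshev's inequality their total volume $v_k$ is at least $1/2$. Let $f_k=f+\sum\psi_Q$, the sum being over the selected cubes. Uniform continuity of $\nabla^2f$ gives $|\nabla^2f_k|\le1$ for large $k$.

As $k\to\infty$, we have $f_k\to f$ and $\nabla f_k\to\nabla f$ uniformly. Integrating the cross term by parts,

$$\|\nabla^2f_k\|_2^2=\|\nabla^2f\|_2^2+\rho v_k+o(1).$$

Since $f$ is smooth, $\beta_\infty(\nabla f,Q)=O(r_Q)$. So $\Sigma_\infty(\nabla f)$ is finite, and the selected cubes contribute at least $2K\rho v_k-o(1)$ to $\Sigma_\infty(\nabla f_k)^2$. By (3.1) and Fatou's lemma, the generations before $k$ contribute at least $\Sigma_\infty(\nabla f)^2-o(1)$.

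Hence for large $k$ the function $f_k$ is admissible, and $\|\nabla^2f_k\|_2^2\ge\|\nabla^2f\|_2^2+\rho/4$. After finitely many steps we reach an admissible $f$ with $\|\nabla^2f\|_2^2>1/8$. It has $\Sigma_\infty(\nabla f)^2\ge K/8$. QED

Let $G(n,\theta)$ be the set of gradient maps $S:\mathbb R^n\to\mathbb R^n$ with $\mu S\ge1$ and $\lambda S\le1+\theta$. It is contained in $F(n,1+\theta)$. Give it the topology of uniform convergence on bounded sets, which is completely metrizable.

**Theorem 5.3.** Let $n\ge2$ and $\theta>0$.

(1) There is a dense $G_\delta$ subset of $G(n,\theta)$ no member of which belongs to $[F(n-1,\kappa)]$ for any $\kappa<\infty$.

(2) For each $\kappa<\infty$, some $C^\infty$ member of $G(n,\theta)$ does not belong to $[F(n-1,\kappa)]$.

*Proof.* Take $p=\infty$ if $n=2$. Otherwise choose $p$ with

$$\frac1n<\frac12-\frac1p<\frac1{n-1}.$$

Then (4.1) holds with $d=n-1$, and one of the two preceding lemmas applies.

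The resolvent of $\nabla\varphi$ is $\nabla(\varphi+\frac12|\cdot|^2)^*$. Conjugation exchanges strong convexity with constant $c$ and Lipschitz continuity of the gradient with constant $1/c$ (Rockafellar and Wets 1998, prop. 12.60). Hence $S\to J_S$ is a bijection of $G(n,\theta)$ onto the convex set $X$ of gradient maps $J$ with

$$\mu J\ge a-b:=\frac1{2+\theta},\qquad\lambda J\le a+b:=\frac12.$$

It is a homeomorphism, because the maps $I+S$ and their inverses are uniformly Lipschitz.

If $f$ is smooth and $|\nabla^2f|\le1$, then $J=aI+b\nabla f$ belongs to $X$. It is the resolvent of a smooth map, and $\Sigma_p(J)=b\,\Sigma_p(\nabla f)$. By the lemmas these values are unbounded. Theorem 4.2 now gives (2).

The sets $X_k=\{J\in X\mid\Sigma_p(J)\le k\}$ are closed. Let $J\in X_k$ and $0<t<1$. Choose $J'\in X$ with $\Sigma_p(J')>2k/t$. Subtracting a constant, we may assume $J'(0)=0$. Then $(1-t)J+tJ'$ lies in $X\setminus X_k$. Since $|J'(x)|\le|x|/2$, these maps tend to $J$ as $t\to0$. Thus $X_k$ is nowhere dense. By Baire's theorem, $\Sigma_p=\infty$ on a dense $G_\delta$ subset of $X$. Theorem 4.2 gives (1). QED

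**Corollary 5.4.** Let $n\ge2$ and $\theta>0$. There is a convex function $\varphi$ with $\nabla\varphi\in G(n,\theta)$ which, for no $\kappa<\infty$, is the pointwise limit of a sequence of functions of the type

$$g(x)=\min_s\sum_k\varphi_k\big(L_k(x,s)\big),\qquad\nabla\varphi_k\in F(n-1,\kappa).$$

Here the $L_k$ are arbitrary linear maps, and neither the dimension of $s$ nor the number of terms need stay bounded.

*Proof.* The minimum is attained, since the coercive function $(v_k)\to\sum\varphi_k(v_k)$ is being minimized on an affine subspace. So $\partial g=(PM^{-1}P^*)^{-1}$ with $M=\sum L_k^*\nabla\varphi_kL_k$, and $\partial g\in[F(n-1,\kappa)]$. If finite convex functions converge pointwise to a differentiable $\varphi$, their subgradients at $x$ converge to $\nabla\varphi(x)$ (Rockafellar 1970, th. 24.5). Apply theorem 5.3(1). QED

The same estimate applies to ordinary composition, as used in Lipschitz neural networks (see Anil, Lucas and Grosse 2019). Call a *layer* a nonexpansive affine map followed by a Cartesian product of any number of nonexpansive maps, each of at most $n-1$ variables. All norms are Euclidean.

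**Corollary 5.5.** Let $n\ge2$, $k\ge1$ and $0<\Lambda<\infty$. Some smooth nonexpansive real function on $U$ is not a uniform limit of functions $\Lambda u$, with $u$ a composition of $k$ layers.

*Proof.* Choose $p$ as in theorem 5.3. Given $u$, define $B$ as in theorem 4.2, with $u$ in place of $J_S$. A nonexpansive affine map increases neither $B$ nor $D$. By Minkowski's inequality, (4.5) extends to Cartesian products. Starting from the identity of $U$ we obtain $B(u)\le C_0\sqrt n\,k$, hence $\Sigma_p(u)\le C_0\sqrt n\,k$. Every limit in question therefore has $\Sigma_p\le C_0\sqrt n\,k\Lambda$. By lemma 5.1 or 5.2, some partial derivative of a smooth $f$ with $|\nabla^2f|\le1$ exceeds this bound. QED

## 6. Growth of the condition number

Theorem 2.4 also produces networks. Write $\pi(z)=\langle x,y\rangle$ for $z=(x,y)\in\mathbb R^{2n}$.

**Proposition 6.1.** Let $c>0$ and $L\ge1$. Let $Z\subset\mathbb R^{2n}$ be finite, with $\pi(z-z')\ge c|z-z'|^2$ for all $z,z'\in Z$. Suppose the quotient of any two nonzero distances in $Z$ is at most $2^L$. Then the map with graph $Z$ belongs to $[F(1,\kappa)]$ for $\kappa=C(n,c)L^{2n+4}$.

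*Proof.* Let $\kappa\ge9$ and $\tau=\kappa^{-1/2}$. Let $E$ be a finite form for which all members of $F(1,\kappa)$ are $E$-monotone. We draw two consequences for real functions $u,v$.

If $u,v\ge0$ and $uv=0$, the pairs $(u-\tau v,\tau u-v)$ lie on the graph of a map with slopes $\tau$ and $1/\tau$. Hence

$$E(u,v)\le\tau\,(E(u)+E(v)).\tag{6.1}$$

If $\phi:\mathbb R\to\mathbb R$ is nonexpansive, the pairs $(2u+\phi\circ u,2u-\phi\circ u)$ lie on the graph of a map with slopes in $[1/3,3]$. Hence

$$E(\phi\circ u)\le4E(u).\tag{6.2}$$

Take $z_1,\dots,z_m\in Z$. With the weights of (2.2), put $\sigma(G)=\sum_{i\ne j}w_{ij}G(z_i-z_j)$, and $e=\sigma(|\cdot|^2)=E(z)\ge0$. By theorem 2.4, it suffices to prove $\sigma(\pi)\ge0$.

By (6.2), for every $\xi\in\mathbb R^{2n}$,

$$0\le\sigma(2-2\cos\langle\xi,\cdot\rangle)=E(\cos\langle\xi,z\rangle)+E(\sin\langle\xi,z\rangle)\le8|\xi|^2e.$$

Fourier inversion then gives, for every even real $G\in C_c^\infty(\mathbb R^{2n})$,

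$$|\sigma(G-G(0))|\le Ce\int|\hat G(\xi)|\,|\xi|^2d\xi.\tag{6.3}$$

Let $\Psi$ be a fixed even nonnegative mollifier, rescaled to have support in the ball of radius $\delta<1/4$, and let $\Theta=\Psi*\Psi$. For $|\zeta|\ge1/2$, apply (6.1) to $u_i=\Psi(z_i-b)$ and $v_i=\Psi(z_i-\zeta-b)$, and integrate over $b\in\mathbb R^{2n}$. Using (6.3),

$$-\sigma\big(\Theta(\cdot+\zeta)+\Theta(\cdot-\zeta)\big)\le4\tau\,\sigma(\Theta(0)-\Theta)\le C\tau\delta^{-2n-2}e.$$

Let $G\ge0$ be smooth, even, and supported in $1/2\le|\zeta|\le2$. Multiplying by $G(\zeta)$ and integrating, we get $\sigma(G*\Theta)\ge-C_G\tau\delta^{-2n-2}e$. Both $G$ and $G*\Theta$ vanish at $0$, and $|1-\hat\Theta(\xi)|\le C\delta^2|\xi|^2$. So (6.3) gives $|\sigma(G-G*\Theta)|\le C_G\delta^2e$. For large $\kappa$ we may take $\delta^{2n+4}=\tau$, and then

$$\sigma(G)\ge-C_G\,\kappa^{-1/(2n+4)}e.\tag{6.4}$$

The derivation of (6.4) did not use the hypotheses on $Z$. Applied to the points $2^{-k}z_i$, it shows that $4^kG(2^{-k}\cdot)$ satisfies the same bound for every integer $k$.

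Choose a smooth $h\ge0$ with $h(t)=t-c/2$ for $t\ge c$. Choose a smooth radial $\chi\ge0$, supported in $1/2\le|\zeta|\le2$, with $\sum_k\chi(2^{-k}\zeta)=1$ for $\zeta\ne0$. Set

$$G(\zeta)=\chi(\zeta)\,|\zeta|^2\,h\big(\pi(\zeta)/|\zeta|^2\big).$$

On $Z-Z$ we have $\pi-\frac c2|\cdot|^2=\sum_k4^kG(2^{-k}\cdot)$, and at most $L+3$ values of $k$ contribute. Therefore

$$\sigma(\pi)\ge\big(c/2-C_G(L+3)\kappa^{-1/(2n+4)}\big)e.$$

This is nonnegative for the stated $\kappa$, if $C(n,c)$ is large enough. QED

Let $\kappa(S,d,\varepsilon)$ be the infimum of those $\kappa$ for which some network $T$ over $F(d,\kappa)$ has $\sup_U|J_T-J_S|\le\varepsilon$.

**Theorem 6.2.** Let $1\le d<n$.

(1) If $S:\mathbb R^n\to\mathbb R^n$ has $\mu S\ge\mu>0$ and $\lambda S\le\lambda<\infty$, then for $0<\varepsilon\le1/2$,

$$\kappa(S,d,\varepsilon)\le C(n,\mu,\lambda)\,(\log1/\varepsilon)^{2n+4}.$$

(2) If $n\ge3$, $\theta>0$ and $0<\alpha_0<1/\max\{d,2\}-1/n$, then for all sufficiently small $\varepsilon$,

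$$\sup_{S\in G(n,\theta)}\kappa(S,d,\varepsilon)\ge(\log1/\varepsilon)^{\alpha_0}.$$

*Proof.* (1) Take a maximal $(\varepsilon/3)$-separated set $\{a_i\}$ in $U$, and let $z_i=(J_Sa_i,a_i-J_Sa_i)$. Then

$$|a_i-a_j|/\sqrt2\le|z_i-z_j|\le|a_i-a_j|.$$

Proposition 6.1 applies with $c=\mu/(1+\lambda^2)$ and $L\le C\log(1/\varepsilon)$. Theorem 2.4 provides a network $T$ with $|J_Ta_i-J_Sa_i|\le\varepsilon/3$ for all $i$. Both resolvents being nonexpansive, they differ by at most $\varepsilon$ on $U$.

(2) Choose $p$ satisfying (4.1), with $\alpha=1/2-1/p-1/n>\alpha_0$. Let $a,b$ be as in the proof of theorem 5.3. Let $N$ be the largest power of $2^n$ with $bN^{-N}\ge\varepsilon$, so that

$$N\ge c\,\log(1/\varepsilon)/\log\log(1/\varepsilon).$$

Take $f$ from lemma 5.1, and $S\in G(n,\theta)$ with $J_S=aI+b\nabla f$. Suppose a network $T$ over $F(d,\kappa)$ has $\sup_U|J_T-J_S|\le\varepsilon$. Then $(J_T-aI)/b$ is within $N^{-N}$ of $\nabla f$ on $U$. By lemma 5.1 and theorem 4.2,

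$$bcN^\alpha\le\Sigma_p(J_T)\le C_0\sqrt n\,\kappa.$$

Since $\alpha>\alpha_0$, the assertion follows. QED

The exponents in (1) and (2) do not match, and we have not determined the optimal one.
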